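# A short proof of strong convergence of a relaxed inertial method for split inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Alakoya, Mewomo and Gibali that their relaxed inertial method converges strongly to the minimum-norm solution of a split common fixed point problem with multiple output sets. The problem is assumed to be solvable, and the mappings are multivalued demicontractive and satisfy an endpoint condition and a demiclosedness condition. We give a short, self-contained proof which needs neither a preliminary bound on the iterates nor an auxiliary lemma on real sequences. Demiclosedness is used in the original proof but is missing from the original statement. An example on the real line shows that it cannot be omitted.

*2010 Mathematics Subject Classification.* 47J25, 47H09, 65J15.

*Key words and phrases.* Split inverse problems. Demicontractive mappings. Inertial technique. Minimum-norm solution.

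## 1. Introduction

A *split inverse problem* asks for a solution of one problem whose image under a bounded linear operator solves another. Censor and Elfving [9] treated the case of two convex feasibility problems, and Censor and Segal [10] replaced the convex sets by fixed point sets. Reich *et al.* [15] then allowed several image spaces, which leads to the *split common fixed point problem with multiple output sets* (SCFPPMOS).

Let $H=H_0,H_1,\dots,H_N$ be real Hilbert spaces. For $0\le i\le N$, let $A_i:H\to H_i$ be bounded and linear, with $A_0=I$, and let $T_i^1,\dots,T_i^M$ be mappings on $H_i$ with fixed point sets $F(T_i^j)$. The SCFPPMOS asks for a point of

$$\Omega:=\{p\in H:\ A_ip\in F(T_i^j)\ \text{ for all } 0\le i\le N,\ 1\le j\le M\}. \tag{1.1}$$

Alakoya, Mewomo and Gibali [1] designed a relaxed inertial method for this problem with multivalued demicontractive mappings. Their main result [1, Theorem 4.3] is that the iterates $x_n$ converge strongly to the point $\hat x$ of least norm in $\Omega$. Their proof first bounds the iterates and derives a recursion with a four-term remainder. It then appeals to a lemma of Saejung and Yotkaew [16] on real sequences. To verify the hypothesis of that lemma, it shows that five differences of iterates vanish along subsequences and uses the variational inequality for the metric projection.

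The method is a perturbed form of Halpern's iteration [12]. General convergence theorems of Halpern and viscosity type for strongly quasi-nonexpansive sequences of mappings are due to Aoyama, Kimura and Kohsaka [3] and to Aoyama and Kohsaka [4]. The shortest proof of such a theorem known to us is that of Khatibzadeh and Mohebbi [13, Theorem 2.3], which treats a fixed anchor and no inertia. It also begins by bounding the iterates, and it also leaves the passage to the limit to the lemma of [16]. Recently, Barros *et al.* [5] treated a finite-dimensional setting using boundedness and a sequence lemma of their own. This suggests the following question.

*Can the theorem of* [1] *be proved directly, without bounding the iterates first and without a sequence lemma such as those of Xu* [18]*, Maingé* [14] *or Saejung and Yotkaew* [16]*?*

We show that it can, under the hypotheses used in [1]. These are solvability, an endpoint condition, demiclosedness and the parameter conditions of Section 3. The idea is to examine only the steps at which

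$$\|x_{n+1}-\hat x\|^2>(1-\alpha_n)\|x_n-\hat x\|^2,$$

where $\alpha_n$ is the regularization parameter. At these steps $\|x_n-\hat x\|$ cancels from the basic estimate, and what remains forces convergence to $\hat x$ along them. Every other step shrinks the squared error by at least the factor $1-\alpha_n$.

Our contribution is this choice of steps and the short argument that it permits. The ingredients have the following sources.

- The one-step estimates in Lemmas 4.1 and 4.2 are standard and appear in [1]. We prove them again. Describing a fixed point set by half-spaces follows Bauschke and Combettes [6].
- Absorbing a perturbation into a moving anchor is a device used by Aoyama [2, Lemma 4.3]. Keeping the squared distance to the anchor in the recursion is done in [13, (2.4)].
- Returning to the last exceptional index is the idea behind Maingé's lemma [14]. The closest arguments are those of Cabot [8] and Solodov [17] in hierarchical minimization, who split the indices according to whether the outer objective is below its optimal value.

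Section 2 fixes the terminology, and Section 3 states the assumptions and the algorithm. The proof is in Section 4. Section 5 contains applications, Section 6 shows that demiclosedness cannot be dropped, and Section 7 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $CB(H)$ for the family of nonempty closed bounded subsets of $H$, and $d(x,C)=\inf_{y\in C}\|x-y\|$. The Pompeiu–Hausdorff distance between $C,D\in CB(H)$ is

$$\mathcal H(C,D)=\max\Big\{\sup_{x\in C}d(x,D),\ \sup_{y\in D}d(y,C)\Big\}.$$

**Definition 2.1.** Let $T:H\to CB(H)$ and $F(T)=\{x:x\in Tx\}$.

(i) For $0\le k<1$, we call $T$ *$k$-demicontractive* if $F(T)\ne\emptyset$ and
$$\mathcal H(Tx,Tp)^2\le\|x-p\|^2+k\,d(x,Tx)^2\qquad(x\in H,\ p\in F(T)).$$

(ii) We call $I-T$ *demiclosed at zero* if $x_n\rightharpoonup q$, $v_n\in Tx_n$ and $\|x_n-v_n\|\to0$ together imply $q\in F(T)$.

If $w=(1-\alpha)x+\alpha u$, then for every $p\in H$,

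$$\|w-p\|^2+(1-\alpha)\|x-w\|^2+\alpha\|u-w\|^2=(1-\alpha)\|x-p\|^2+\alpha\|u-p\|^2. \tag{2.1}$$

To see this, expand both squares on the right about $w$. The cross terms cancel because $(1-\alpha)(x-w)+\alpha(u-w)=0$.

Apart from (2.1), the proof uses only the following basic facts about Hilbert spaces. A nonempty closed convex set has a unique point of least norm. Bounded sequences have weakly convergent subsequences. The norm is weakly lower semicontinuous, and bounded linear operators preserve weak convergence.

## 3. Main results

Throughout, $i$ ranges over $0,\dots,N$ and $j$ over $1,\dots,M$. We prove strong convergence under the following conditions.

**Assumption A.**

- **(A1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Also $\epsilon_n\ge0$, $\epsilon_n/\alpha_n\to0$, $0\le\xi_n\le b<1$ and $\theta>0$.
- **(A2)** $0<\phi_i^j<\bar\phi_i^j<1-k_i^j$, and $0\le\phi_{n,i}^j\to0$ as $n\to\infty$. The weights satisfy $\delta_{n,i}\ge a_i>0$, $\beta_{n,i}^j\ge c_i^j>0$, $\sum_i\delta_{n,i}=1$ and $\sum_j\beta_{n,i}^j=1$.
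- **(A3)** Each $T_i^j:H_i\to CB(H_i)$ is $k_i^j$-demicontractive, $\Omega\ne\emptyset$, and $T_i^j(A_ip)=\{A_ip\}$ for all $p\in\Omega$.
- **(A4)** Each $I-T_i^j$ is demiclosed at zero.

The method is Algorithm 3.2 of [1].

**Algorithm 3.1.** Take any $x_0,x_1\in H$ and repeat the following steps for $n=1,2,\dots$

**Step 1.** Pick $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$.

**Step 2.** Put $w_n=(1-\alpha_n)\big(x_n+\theta_n(x_n-x_{n-1})\big)$.

**Step 3.** Pick $v_{n,i}^j\in T_i^j(A_iw_n)$, write $r_{n,i}^j=A_iw_n-v_{n,i}^j$, and put

$$y_n=\sum_{i,j}\delta_{n,i}\beta_{n,i}^j\big(w_n-\gamma_{n,i}^jA_i^*r_{n,i}^j\big),\qquad 
\gamma_{n,i}^j=\begin{cases}\dfrac{(\phi_{n,i}^j+\phi_i^j)\|r_{n,i}^j\|^2}{\|A_i^*r_{n,i}^j\|^2},& r_{n,i}^j\ne0,\\[2mm] 0,& r_{n,i}^j=0.\end{cases}$$

**Step 4.** Put $x_{n+1}=\xi_nw_n+(1-\xi_n)y_n$.

**Remark 3.1.** Our hypotheses compare with those of [1] as follows.

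- Conditions (A1)–(A3) are the standing hypotheses of [1] with some requirements removed. We do not need $\inf_n\xi_n>0$ or the upper bounds on the weights.
- Condition (A4) is not listed in the statement of [1, Theorem 4.3]. It is defined in [1, Definition 2.4] and invoked in the proof of that theorem, after formula (4.22). By Example 6.1 below, the statement is false without it.

## 4. Convergence analysis

Assumption A is in force in this section. We begin with two short computations.

**Lemma 4.1.** *A point $p\in H$ belongs to $\Omega$ if and only if*

$$(1-k_i^j)\|A_ix-v\|^2\le2\langle A_i^*(A_ix-v),\,x-p\rangle \tag{4.1}$$

*for all $i,j$, all $x\in H$ and all $v\in T_i^j(A_ix)$. Consequently, $\Omega$ has a unique point $\hat x$ of least norm, and the step sizes $\gamma_{n,i}^j$ are well defined.*

*Proof.* Let $p\in\Omega$ and $r=A_ix-v$. By (A3),

$$\|A_i(x-p)-r\|^2=\|v-A_ip\|^2\le\mathcal H\big(T_i^j(A_ix),T_i^j(A_ip)\big)^2\le\|A_i(x-p)\|^2+k_i^j\|r\|^2 .$$

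Expanding the left side gives (4.1). Conversely, (4.1) with $x=p$ gives $v=A_ip$ for every $v\in T_i^j(A_ip)$, so $p\in\Omega$.

Each inequality (4.1) defines a closed convex set of points $p$. Hence the nonempty set $\Omega$ is closed and convex, which gives $\hat x$. Finally, (4.1) shows that $r\ne0$ implies $A_i^*r\neq0$. □

**Lemma 4.2.** *Let $R_n=\sum_{i,j}\|r_{n,i}^j\|^2$. There are $\kappa>0$ and $n_0$ such that*

$$\|x_{n+1}-\hat x\|^2+\kappa R_n\le\|w_n-\hat x\|^2\qquad(n\ge n_0). \tag{4.2}$$

*Proof.* Fix $L>\max_i\|A_i\|^2$ and put $\eta=L^{-1}\min_{i,j}\phi_i^j(1-k_i^j-\bar\phi_i^j)>0$. Choose $n_0$ so that $\phi_{n,i}^j+\phi_i^j\le\bar\phi_i^j$ for all $i,j$ and all $n\ge n_0$.

For such $n$, abbreviate $r=r_{n,i}^j$ and $\gamma=\gamma_{n,i}^j$. If $r\ne0$, then $\gamma\|A_i^*r\|^2\le\bar\phi_i^j\|r\|^2$ and $\gamma\ge\phi_i^j/L$. Expanding the square and using (4.1), we get

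$$\|w_n-\gamma A_i^*r-\hat x\|^2\le\|w_n-\hat x\|^2-\gamma(1-k_i^j-\bar\phi_i^j)\|r\|^2\le\|w_n-\hat x\|^2-\eta\|r\|^2 .$$

This also holds when $r=0$. Now $x_{n+1}$ is a convex combination of $w_n$ and the points $w_n-\gamma_{n,i}^jA_i^*r_{n,i}^j$, and the latter have weights at least $(1-b)a_ic_i^j$. Convexity of $\|\cdot\|^2$ gives (4.2) with $\kappa=\eta(1-b)\min_{i,j}a_ic_i^j$. □

**Theorem 4.3.** *Under Assumption A, every sequence $\{x_n\}$ produced by Algorithm 3.1 converges strongly to the point $\hat x$ of least norm in $\Omega$.*

*Proof.* Put $s_n=\|x_n-\hat x\|^2$. Step 2 can be written as

$$w_n=(1-\alpha_n)x_n+\alpha_nu_n,\qquad u_n:=\frac{(1-\alpha_n)\theta_n}{\alpha_n}(x_n-x_{n-1}),$$

and $\|u_n\|\le\epsilon_n/\alpha_n\to0$ by Step 1. From (4.2) and (2.1),

$$s_{n+1}+\kappa R_n+\alpha_n\|w_n-u_n\|^2\le(1-\alpha_n)s_n+\alpha_n\|\hat x-u_n\|^2\qquad(n\ge n_0). \tag{4.3}$$

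Let

$$E=\{n\ge n_0:\ s_{n+1}>(1-\alpha_n)s_n\}.$$

If $E$ is finite, then $s_{n+1}\le e^{-\alpha_n}s_n$ for all large $n$, and $s_n\to0$ because $\sum_n\alpha_n=\infty$.

Suppose that $E$ is infinite. For $n\in E$, inequality (4.3) gives

$$\|w_n-u_n\|^2+\frac{\kappa}{\alpha_n}R_n\le\|\hat x-u_n\|^2. \tag{4.4}$$

Since $u_n\to0$ and $\alpha_n\to0$, it follows that

$$\limsup\|w_n\|\le\|\hat x\|\quad\text{and}\quad R_n\to0\qquad\text{as } n\to\infty \text{ in } E.$$

In particular, $\{w_n\}_{n\in E}$ is bounded. Let $q$ be the weak limit of any of its subsequences. Along that subsequence, $A_iw_n\rightharpoonup A_iq$ and $A_iw_n-v_{n,i}^j\to0$, so $q\in\Omega$ by (A4). Also $\|q\|\le\|\hat x\|$, so $q=\hat x$. Thus $w_n\rightharpoonup\hat x$ along $E$, and (4.2) yields

$$\limsup_{n\in E}s_{n+1}\le\limsup_{n\in E}\big(\|w_n\|^2-2\langle w_n,\hat x\rangle+\|\hat x\|^2\big)\le0 .$$

Finally, for $n\ge\min E$, let $m(n)$ be the largest element of $E$ not exceeding $n$. The steps $m(n)+1,\dots,n$ lie outside $E$ and so do not increase the error. Since $m(n)\to\infty$, we conclude that $s_{n+1}\le s_{m(n)+1}\to0$. □

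**Remark 4.1.** Two features of the proof explain its length.

- Inequality (4.4) contains no $s_n$. It therefore supplies at once the bound needed for weak compactness, the vanishing of the residuals, and the norm estimate that identifies the limit and makes the convergence strong.
- The inertial term enters only through $u_n\to0$, so it produces no cross terms to estimate. For the same reason, the proof is unchanged if $\theta_n(x_n-x_{n-1})$ is replaced by any vectors $e_n$ with $\|e_n\|/\alpha_n\to0$.

For single-valued mappings we obtain the following consequence, whose first case corresponds to [1, Corollary 4.4].

**Corollary 4.4.** *Let the $T_i^j:H_i\to H_i$ be single-valued, let $\Omega\ne\emptyset$, and let* (A1) *and* (A2) *hold. Suppose that either*

(i) *each $T_i^j$ is $k_i^j$-demicontractive and each $I-T_i^j$ is demiclosed at zero, or*

(ii) *each $T_i^j$ is nonexpansive (that is, $1$-Lipschitz), and $k_i^j=0$.*

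*Then Algorithm 3.1 converges strongly to the point of least norm in $\Omega$.*

*Proof.* The endpoint condition in (A3) is automatic for single-valued mappings, so Theorem 4.3 applies in case (i). A nonexpansive mapping $T$ with a fixed point is $0$-demicontractive, and $I-T$ is demiclosed at zero by Browder's demiclosedness principle [7, Corollary 4.28]. Hence (ii) is a special case of (i). □

## 5. Applications

The four applications in [1, Section 5] use nonexpansive mappings, so (A4) is automatic for them. We recover them from Corollary 4.4(ii). In this section, (A1) and (A2) are assumed with $k_i^j=0$.

### 5.1. Split monotone inclusions, variational inequalities and convex minimization

**Theorem 5.1.** *Let $B_i^j:H_i\to2^{H_i}$ be maximal monotone. Let $f_i^j:H_i\to H_i$ satisfy*
$$\langle f_i^jx-f_i^jy,x-y\rangle\ge\mu_i^j\|f_i^jx-f_i^jy\|^2\qquad(x,y\in H_i),$$
*and let $0<\lambda_i^j<2\mu_i^j$. Suppose that*
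$$\Omega_1=\{p\in H:\ 0\in(f_i^j+B_i^j)(A_ip)\text{ for all }i,j\}\neq\emptyset .$$
*Then Algorithm 3.1 with $T_i^j=(I+\lambda_i^jB_i^j)^{-1}(I-\lambda_i^jf_i^j)$ converges strongly to the point of least norm in $\Omega_1$.*

*Proof.* We drop the indices. The resolvent $(I+\lambda B)^{-1}$ of a maximal monotone operator is everywhere defined, single-valued and nonexpansive [7]. Moreover,
$$\|(I-\lambda f)x-(I-\lambda f)y\|^2\le\|x-y\|^2-\lambda(2\mu-\lambda)\|fx-fy\|^2 .$$
So $T$ is nonexpansive, and $Tx=x$ is equivalent to $0\in fx+Bx$. Corollary 4.4(ii) applies. □

Taking $B_i^j$ to be the normal cone of a nonempty closed convex set gives the split variational inequality problem. For split minimization of sums $g+G$, take $B=\partial G$ and $f=\nabla g$. Here $G$ is proper, convex and lower semicontinuous, and $g$ is convex with a $(1/\mu)$-Lipschitz gradient. The condition on $f$ then holds by the Baillon–Haddad theorem [7].

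### 5.2. Split equilibrium problems

Let $C$ be a nonempty closed convex set. Call $G:C\times C\to\mathbb R$ *admissible* if, for all $x,y,z\in C$:

- $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$;
- $G(x,\cdot)$ is convex and lower semicontinuous;
- $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$.

For such $G$, each $\lambda>0$ and each $x$ in the ambient Hilbert space, there is a unique $z\in C$ with $\lambda G(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The resolvent $x\mapsto z$ is nonexpansive, and its fixed point set is $EP(G)=\{z\in C:G(z,y)\ge0\text{ for all }y\in C\}$; see [11]. Corollary 4.4(ii) therefore gives the following result.

**Theorem 5.2.** *Let $G_i^j$ be admissible bifunctions on nonempty closed convex subsets of $H_i$, and let $T_i^j$ be a resolvent of $G_i^j$. If $\Omega_2=\{p\in H:A_ip\in EP(G_i^j)\text{ for all }i,j\}$ is nonempty, then Algorithm 3.1 converges strongly to the point of least norm in $\Omega_2$.*

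## 6. An example

The following example shows that (A4) cannot be removed from Theorem 4.3.

**Example 6.1.** Let $N=1$, $M=2$, $H_0=H_1=\mathbb R$ and $A_0=A_1=I$. Let every $T_i^j$ be the mapping

$$Tx=\begin{cases}1,&x<1,\\2,&x\ge1.\end{cases}$$

Then $\Omega=F(T)=\{2\}$ and $|Tx-2|\le|x-2|$ for all $x$, so (A3) holds with $k_i^j=0$. Condition (A4) fails, because $x-Tx\to0$ as $x\uparrow1$ while $T1\ne1$. Choose

$$\alpha_n=\frac1{n+1},\quad\epsilon_n=\alpha_n^2,\quad\theta=1,\quad\theta_n=0,$$
$$\xi_n=\delta_{n,i}=\beta_{n,i}^j=\phi_i^j=\frac12,\quad\bar\phi_i^j=\frac34,\quad\phi_{n,i}^j=\frac1{4n}.$$

These parameters satisfy (A1) and (A2), as well as the more restrictive Assumption A of [1]. Start from $x_0=x_1=0$. If $x_n\in[0,1)$, then $w_n=(1-\alpha_n)x_n\in[0,1)$ and

$$x_{n+1}=w_n+\Big(\frac14+\frac1{8n}\Big)(1-w_n)\in[0,1).$$

Hence the iterates stay in $[0,1)$ and do not converge to the unique solution $2$.

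## 7. Conclusion

We have given a direct proof of the strong convergence theorem of Alakoya, Mewomo and Gibali, under the hypotheses that their proof uses and with slightly weaker conditions on the parameters. After the standard one-step estimate, the argument consists of reading inequality (4.3) at the steps where the squared error fails to shrink by the factor $1-\alpha_n$. The demiclosedness hypothesis cannot be omitted, and it holds automatically in the applications considered.
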